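# A Convergence Theory for Mehrotra's Predictor-Corrector Method for Linear Programming with a Common Step Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Most interior-point codes for linear programming use Mehrotra's predictor-corrector direction and move a fixed fraction of the way to the boundary. We prove that this method converges in exact arithmetic when the primal and dual step lengths are equal. No neighborhood of the central path, line search, damping of the corrector, or nondegeneracy assumption is used, and the fraction may be any number in $(0,1)$. From a strictly feasible start, the result holds for Mehrotra's own centering parameter. From an arbitrary positive start, it holds when that parameter has an arbitrarily small floor proportional to the infeasibility. The iterates then approach the solution set of every solvable problem, and for an unsolvable problem a normalized subsequence converges to a certificate of infeasibility. No polynomial bound is claimed.

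**Key words.** primal-dual interior-point methods, predictor-corrector, global convergence

**AMS subject classifications.** 90C05, 90C33, 90C51

## 1. Introduction.

The optimality conditions of a linear program ask for $(x,y)\in\mathbb R^n\times\mathbb R^n$ with

$$y=Mx+q,\qquad (x,y)\ge0,\qquad x^Ty=0, \tag{1}$$

where $M=-M^T$. For the problem $\min\{c^T\xi : A\xi\ge b,\ \xi\ge0\}$, the data are

$$M=\begin{bmatrix}0&-A^T\\A&0\end{bmatrix},\qquad q=\begin{bmatrix}c\\-b\end{bmatrix}.$$

A standard-form problem with full row rank also takes the form (1), after each variable of one fixed basis is exchanged with its dual slack. This exchange does not alter the steps described below.

At a point $(x,y)>0$, put $w_i=x_iy_i$, $\mu=x^Ty/n$, and $r=y-Mx-q$. Primal-dual methods obtain their directions from

$$\begin{bmatrix}M&-I\\Y&X\end{bmatrix}\begin{bmatrix}u\\v\end{bmatrix}=\begin{bmatrix}r\\\pi-w\end{bmatrix}, \tag{2}$$

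where $X=\operatorname{diag}(x)$, $Y=\operatorname{diag}(y)$, and $\pi$ is a vector of targets for the products $w_i$. Mehrotra [7] first solves (2) with $\pi=0$ to get a predictor $(u^a,v^a)$. He uses it to choose a centering parameter $\sigma$ and then solves (2) again with $\pi_i=\sigma\mu-u_i^av_i^a$.

In his study of rounding errors in (2), Wright [14, §2] lists three ways in which codes depart from the methods that had been analyzed. They use different primal and dual step lengths. They replace the neighborhood of the central path by a step of a fixed fraction of the distance to the boundary, a rule for which he notes that theory was lacking. And they add Mehrotra's terms to the right-hand side. We show that the last two departures, taken together, are compatible with global convergence.

The convergence results known to us for methods of Mehrotra's type change the algorithm. Zhang and Zhang [16] search along a quadratic arc within a neighborhood. Lustig, Marsten, and Shanno [6] add safeguards based on the step rule of Kojima, Megiddo, and Mizuno [5]. Salahi, Peng, and Terlaky [11] show that a version confined to a neighborhood can take very short steps, and they restore polynomial complexity with a safeguard. For the direction without a corrector, large-step rules that use only the distances to the boundary are studied in [4].

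There is also negative evidence. Cartis [1] proves that a related method can fail; its corrector is computed from the centered Newton direction instead of the predictor. Nocedal and Wright [8, Chapter 14] present Mehrotra's method with separate step lengths and report that it has no convergence theory and can diverge.

Our argument follows the *sum* of the products that tend to zero. One step can reduce a single product by a large factor. But the corrector barely lowers the target of a small product, and the large products can absorb only $O(\alpha^2)$ from the small ones in a step of length $\alpha$. Centering returns an amount of order $\alpha\sigma$. Two difficulties remain: infeasibility causes losses of order $\alpha$ and unbounded correctors, and $\sigma$ may tend to zero.

Section 2 gives the algorithm and basic estimates, and Section 3 studies the small products. Section 4 shows that the infeasibility vanishes. Section 5 treats the gap and ends with the main result, Theorem 5.3. Section 6 gives a rate for feasible starts and a fixed floor on $\sigma$.

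We write $z=(x,y)$, and $\xi=(\xi^x,\xi^y)$ for other vectors in $\mathbb R^{2n}$. The coordinate complementary to $j\in\{1,\dots,2n\}$ is $j'=j\pm n$. Define

$$[\xi,\psi]=\sum_j\xi_j\psi_{j'},\qquad \|\xi\|_z^2=\sum_j\xi_j^2\,z_{j'}/z_j,\qquad \mathcal L=\{(u,Mu):u\in\mathbb R^n\}.$$

For $K\subset\{1,\dots,n\}$, $\xi_K$ consists of the pairs $(\xi_i^x,\xi_i^y)$ with $i\in K$. From now on, $c$ and $C$ are positive constants that may change from line to line. They, and the constants in $O(\cdot)$, may depend on the problem and the run but not on the iteration index $k$. In proofs we often omit $k$ and mark the next iterate by $+$.

## 2. The Algorithm and Basic Results.

Our only assumption on the data is that $M$ is skew-symmetric. The method is as follows.

**Algorithm MPC**

**given** $z^0>0$, $\ 0<\tau_{\min}\le\tau_{\max}<1$, and $\bar\sigma\in(0,1]$;

$\nu_0\leftarrow1$ if $r^0\ne0$, and $\nu_0\leftarrow0$ otherwise;

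**for** $k=0,1,2,\dots$

> solve (2) with $\pi=0$ to obtain $\Delta^a=(u^a,v^a)$;
>
> find the largest $\alpha^a\in[0,1]$ with $z^k+\alpha^a\Delta^a\ge0$, and let $\mu^a$ be the value of $\mu$ at that point;
>
> $\sigma_k\leftarrow\max\{(\mu^a/\mu_k)^3,\ \bar\sigma\nu_k\}$;
>
> solve (2) with $\pi_i=\sigma_k\mu_k-u_i^av_i^a$ to obtain $(u,v)$;
>
> choose $\tau_k\in[\tau_{\min},\tau_{\max}]$ and set $\alpha_k\leftarrow\min\{1,\ \tau_k\sup\{\alpha:z^k+\alpha(u,v)\ge0\}\}$;
>
> $z^{k+1}\leftarrow z^k+\alpha_k(u,v)$; $\ \nu_{k+1}\leftarrow(1-\alpha_k)\nu_k$;

**end (for)**

The iterates are positive and $r^k=\nu_kr^0$. The floor $\bar\sigma\nu_k$ is therefore absent at feasible iterates. If $\alpha_k=1$ for some $k$, we regard $z^{k+1}$ as a new, feasible starting point. Thus we may assume that either $r^0=0$, or $\nu_k$ is positive and strictly decreasing.

We use the notation

$$g_i=u_i^av_i^a,\qquad \Delta^c=(u,v)-\Delta^a,\qquad (U,V)=z^+-z,\qquad \delta=\min\{1-\tau_{\max},\tfrac12\},$$

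$$\nu_\infty=\lim\nu_k,\qquad h_k=\alpha_k\nu_k,\qquad t_k=\nu_k-\nu_\infty=\sum_{l\ge k}h_l.$$

The step rule gives $z^+\ge\delta z$. Let

$$\mathcal F(\nu)=\{z\ge0:y-Mx-q=\nu r^0\}.$$

We call $d$ a *residual direction* if $d^y-Md^x=r^0$. For any such $d$, the vectors $\Delta^a+\nu d$ and $(U,V)+hd$ lie in $\mathcal L$, as does $\Delta^c$.

The form $[\cdot,\cdot]$ vanishes on $\mathcal L\times\mathcal L$, and $|[\xi,\psi]|\le\|\xi\|_z\|\psi\|_z$. For each $i$,

$$\frac{(y_i\xi_i^x+x_i\xi_i^y)^2}{w_i}=\|\xi_{\{i\}}\|_z^2+2\xi_i^x\xi_i^y,\qquad 2|\xi_i^x\xi_i^y|\le\|\xi_{\{i\}}\|_z^2. \tag{3}$$

If $\hat z\in\mathcal F(0)$ and $\tilde z=(1-\nu_k)\hat z+\nu_kz^0$, then $z^k-\tilde z\in\mathcal L$. This gives an identity familiar from the theory of infeasible methods [5]:

$$[z^k,\tilde z]=n\mu_k+\tfrac12[\tilde z,\tilde z]. \tag{4}$$

We use three classical facts.

- A feasible problem (1) has a solution with $x+y>0$ (Goldman and Tucker [2]).
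- The distance to a nonempty polyhedron is at most a constant times the violation of its constraints (Hoffman [3]).
- If $B$ has full row rank, then $DB^T(BDB^T)^{-1}$ is bounded over all positive diagonal $D$ (Stewart [12], Todd [13]).

LEMMA 2.1. *At every iteration, $g_i\le w_i/4$ and $\mu^a\le(1-\alpha^a/2)^2\mu$. Moreover,*

$$w_i^+=(1-\alpha)w_i+\alpha\pi_i+U_iV_i,\qquad U_iV_i\le\frac{\alpha^2(\pi_i-w_i)^2}{4w_i}, \tag{5}$$

$$w_i^+\ge\delta\,(w_i/4+\alpha\sigma\mu). \tag{6}$$

*Proof.* Since $u_i^a/x_i+v_i^a/y_i=-1$, the first two claims follow from $4ab\le(a+b)^2$. The relations (5) follow from (2) and (3). Expanding $(x_i^+-\delta x_i)(y_i^+-\delta y_i)\ge0$ gives

$$w_i^+\ge\delta\big((2-\delta)w_i+\alpha(\pi_i-w_i)\big).$$

Now (6) follows from $\pi_i\ge\sigma\mu-w_i/4$. ∎

The next two lemmas control the predictor without any assumption of centrality.

LEMMA 2.2. *For every residual direction $d$ and every $i$,*

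$$\|\Delta^a\|_z\le\sqrt{n\mu}+2\nu\|d\|_z,\qquad 2|g_i|\le\|\Delta^a_{\{i\}}\|_z^2\le C\Big(\mu+\frac{\|z\|^2}{w_i}\Big). \tag{7}$$

*Proof.* Let $d^*$ minimize $\|d\|_z$ over residual directions. It is bounded independently of $z$, by the Stewart–Todd theorem with $B=[-M\ \ I]$.

Put $\hat d_j=d^*_{j'}z_j/z_{j'}$. The optimality of $d^*$ says that $[\hat d,\psi]=0$ for all $\psi\in\mathcal L$. Since the form is nondegenerate and $\dim\mathcal L=n$, we have $\hat d\in\mathcal L$.

The vectors $d^*$ and $\hat d$ give the same values of $y_i\xi_i^x+x_i\xi_i^y$ and of $\|\xi_{\{i\}}\|_z$. Hence $\xi=\Delta^a+\nu(d^*-\hat d)$ lies in $\mathcal L$ and satisfies $Y\xi^x+X\xi^y=-w$. Summing (3) gives $\|\xi\|_z^2=n\mu$. Both bounds follow from the triangle inequality, since $\|d^*_{\{i\}}\|_z^2\le C(x_i^2+y_i^2)/w_i$. ∎

LEMMA 2.3. *Let $r^0\neq0$. For all large $k$, $z^k$ is the sum of a bounded nonnegative vector and a nonnegative vector in $\mathcal L$. Moreover, there is a residual direction $d^k$ with*

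$$\|d^k\|\le C,\qquad t_k|d^k|\le z^k. \tag{8}$$

*In particular, $z^k-t_kd^k\in\mathcal F(\nu_\infty)$.*

*Proof.* The system $y-Mx=q+\nu r^0$ has finitely many basic solutions. Each is an affine function of $\nu$ whose derivative is a residual direction. Choose $\epsilon>0$ so that no component of these functions has an isolated zero in $(\nu_\infty,\nu_\infty+\epsilon]$.

Let $t_k\le\epsilon/2$. A basic solution that is nonnegative at $\nu_k$ is then nonnegative at $\nu_k\pm t_k$. So it dominates $t_k$ times the absolute value of its derivative. Write $z^k$ as a convex combination of such solutions plus a recession direction of $\mathcal F(\nu_k)$, and let $d^k$ be the same combination of the derivatives. ∎

LEMMA 2.4. *Suppose that $\min_iw_i\ge\gamma\mu$ and $\|\Delta^a\|_z^2\le\Gamma\mu$. Then $\alpha^a$ and $\alpha$ are bounded below by a positive number depending only on $n,\gamma,\Gamma$, and $\tau_{\min}$.*

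*Proof.* We have $|\pi_i|\le(1+\Gamma)\mu$, so (3) gives

$$\|\Delta^c\|_z^2=\sum_i\pi_i^2/w_i\le n(1+\Gamma)^2\mu/\gamma.$$

It remains to note that $|\xi_j|/z_j\le\|\xi\|_z/\sqrt{\gamma\mu}$ for every $\xi$. ∎

## 3. The Small Complementarity Products.

We begin with the inequality on which the analysis rests.

LEMMA 3.1. *For $J\subset\{1,\dots,n\}$, let $S=\sum_{i\in J}w_i$ and $S^+=\sum_{i\in J}w_i^+$. Then*

$$S^+\ge\Big(1-\frac{5\alpha}4\Big)S+|J|\alpha\sigma\mu+U^TV-\alpha^2\sum_{i\notin J}\frac{(\pi_i-w_i)^2}{4w_i}. \tag{9}$$

*Proof.* Sum the equality in (5) over $J$ and use $\pi_i\ge\sigma\mu-w_i/4$. Then write $\sum_JU_iV_i=U^TV-\sum_{i\notin J}U_iV_i$ and apply the inequality in (5). ∎

We next show that, in a run that stalls, the products separate into two fixed groups.

LEMMA 3.2. *Suppose that*

*(a) for all large $k$ and all $i$, $\ \mu^+\le C\mu$, $\ |g_i|\le C\mu^2/w_i$, and $U^TV\ge-C(\alpha^2+h)\mu$;*

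*(b) $\alpha_k\to0$, and the sum of $\alpha_k$ over the indices with $\sigma_k\le1/8$ is finite;*

*(c) $\liminf_k\min_iw_i^k/\mu_k=0$.*

*Then $\sum_k\alpha_k<\infty$, and $\{1,\dots,n\}$ has a partition into nonempty sets $J,K$ such that, for all large $k$,*

$$S_k:=\sum_{i\in J}w_i^k\le C\mu_k\sum_{l\ge k}\alpha_l,\qquad w_i^k\ge c\mu_k\quad(i\in K). \tag{10}$$

*Proof.* Let $m$ be the largest integer such that the $m$th smallest of the numbers $w_i^k/\mu_k$ has lower limit zero. Then $1\le m<n$. Let $J_k$ index the $m$ smallest products. Let $S_k$ and $T_k$ be the sums of the products inside and outside $J_k$, and put $R_k=S_k/T_k$. Then $\mu\le T\le n\mu$ and $\liminf R_k=0$.

For $i\notin J_k$ we have $w_i\ge c\mu$, and so $|\pi_i-w_i|\le C\mu$. By (5), these products grow by a factor of at most $1+C\alpha$. If $J_{k+1}=J_k$ and $k$ is large, (9) therefore gives

$$R^+\ge R+\alpha\sigma/n-C(\alpha R+\alpha^2+h).$$

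Put $\epsilon_k=Ch_k+\alpha_k$ if $\sigma_k\le1/8$, and $\epsilon_k=Ch_k$ otherwise. This sequence is summable. There is $c_1>0$ such that, for large $k$,

$$R_{k+1}\ge R_k+\frac{\alpha_k}{16n}-\epsilon_k\qquad\text{if }J_{k+1}=J_k\text{ and }R_k\le c_1. \tag{11}$$

In all other cases, the products indexed by $J_{k+1}$ had sum at least $c\mu_k$ at iteration $k$. Then (6) and $\mu^+\le C\mu$ give $R_{k+1}\ge c_2$, for a constant $c_2\in(0,c_1]$. In every case,

$$\min\{R_{k+1},c_2\}\ge\min\{R_k,c_2\}-\epsilon_k.$$

Since $\liminf R_k=0$, it follows that $R_k\le\sum_{l\ge k}\epsilon_l<c_2$ for all large $k$. Hence $J_k$ is eventually constant, and (10) holds. Summing (11) gives $\sum\alpha_k<\infty$. ∎

## 4. Convergence of the Infeasibility.

At an infeasible point, $U^TV$ can be negative and can outweigh the centering term in (9). We handle it by comparing the small products with $t_k$, the amount by which $\nu$ has still to decrease.

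THEOREM 4.1. *If $\nu_\infty>0$, then $\|z^k\|/(1+\mu_k)$ is unbounded.*

*Proof.* Suppose that $\|z^k\|\le C(1+\mu_k)$. We have $h\le\alpha\le h/\nu_\infty$, so $\sum\alpha_k<\infty$. Put $\theta_k=h_k/t_k\in(0,1)$. Since $t_{k+1}=(1-\theta_k)t_k\to0$,

$$\sum_k\theta_k=\infty. \tag{12}$$

Let $\Lambda_k=(r^0)^Tx^k$. From $V=MU-hr^0$ we get

$$U^TV=-h(\Lambda^+-\Lambda)=O\big(h(1+\mu+\mu^+)\big). \tag{13}$$

By (8), $\|d^k\|_z^2\le C\|z\|/t$. Lemma 2.2 then gives $\sum_i|g_i|\le C(1+\mu)/t$. Since $\alpha\le Ct$, summing (5) shows that $1+\mu^+\le C(1+\mu)$ for large $k$. In the other direction, (9) with $J=\{1,\dots,n\}$ gives

$$n\mu^+\ge(1-5\alpha/4)\,n\mu+U^TV, \tag{14}$$

and hence $1+\mu^+\ge(1-Ch)(1+\mu)$. Thus $1+\mu_l\ge(1-Ct_k)(1+\mu_k)$ for large $k$ and all $l\ge k$. Consequently either $\inf\mu_k>0$, or $\mu_k\le Ct_k$ for all large $k$.

*Case 1: $\inf\mu_k>0$.* We check the hypotheses of Lemma 3.2. Condition (a) follows from (7), (13), and the bound on $\mu^+$. Condition (b) is clear. If (c) failed, the second bound in (7) and Lemma 2.4 would bound $\alpha_k$ away from zero. So (10) holds.

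For $i\in K$, (5) gives $w_i^+\le(1+C\alpha)w_i$. These products are therefore bounded, and so are $\mu_k$ and $z^k$. By (10), the ratio $\rho_k=S_k/t_k$ is bounded.

For $i\in K$ we now have $w_i^+\le w_i+Ch$. Hence $w_i^k$ has a limit $\bar w_i>0$, and $w_i^k\ge\bar w_i-Ct_k$. By (14), $n\mu_k\le\sum_K\bar w_i+Ct_k$. Together these give

$$|w_i^k-\bar w_i|\le Ct_k\qquad(i\in K).$$

Choose a limit point $\bar z$ with $(r^0)^T\bar x=\liminf\Lambda_k$, and put $\lambda_k=\Lambda_k-(r^0)^T\bar x$. The products at $\bar z$ are $\bar w_i$ on $K$ and $\bar w_i:=0$ on $J$. Since $y-\bar y=M(x-\bar x)+tr^0$, the arithmetic-geometric mean inequality yields

$$t\lambda=(x-\bar x)^T(y-\bar y)\le\sum_i\big(\sqrt{w_i}-\sqrt{\bar w_i}\big)^2\le S+Ct^2.$$

Thus $\lambda_k\le\rho_k+Ct_k$. Using $t=t^++h$, and then (9) and (13), we obtain

$$t\rho^+=S^++h\rho^+\ge S^++h\lambda^+-Cht\ge S+h(\sigma\mu+\lambda-Ct).$$

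Here $\sigma\ge\bar\sigma\nu_\infty$ and $\liminf\lambda_k=0$. So $\rho_{k+1}\ge\rho_k+c\theta_k$ for large $k$. By (12), this contradicts the boundedness of $\rho_k$.

*Case 2: $\rho_k:=n\mu_k/t_k$ is bounded.* Each $\mathcal F(\nu_k)$ is nonempty and so contains a complementary point. Infinitely many of these points lie in a single face $\Phi=\{z\ge0:x_N=0,\ y_B=0\}$, where $B,N$ partition $\{1,\dots,n\}$.

The set of $\nu$ for which $\mathcal F(\nu)$ meets $\Phi$ is the projection of a polyhedron, hence a closed interval. There are therefore $\bar z\in\mathcal F(\nu_\infty)$, a residual direction $\bar d$, and $\epsilon>0$ such that $\bar z$ and $\bar z+\epsilon\bar d$ lie in $\Phi$. In particular,

$$[\bar z,\bar z]=[\bar z,\bar d]=[\bar d,\bar d]=0.$$

Put $P=[z,\bar z]\ge0$ and $L=[z,\bar d]$. Since $z-\bar z-t\bar d$ and $(U,V)+h\bar d$ lie in $\mathcal L$,

$$n\mu=P+tL,\qquad U^TV=-h(L^+-L).$$

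Also $P+\epsilon L\ge0$. For $t\le\epsilon/2$, this implies $P\le2n\mu$ and $L\ge-2n\mu/\epsilon$.

The step rule gives $P^+\ge\delta P$, so

$$L^+=\rho^+-P^+/t^+\le\rho^+-\delta P/t.$$

Substituting in (14), we find

$$t\rho^+=n\mu^++h\rho^+\ge\Big(1-\frac{5\alpha}4\Big)n\mu+\theta(\delta P+tL)\ge n\mu\Big(1-\frac{5\alpha}4+\delta\theta-\frac{2\theta t}{\epsilon}\Big).$$

Since $\alpha\le\theta t/\nu_\infty$, we have $\rho_{k+1}\ge(1+\delta\theta_k/2)\rho_k$ for large $k$. Again (12) gives a contradiction. ∎

Case 1 is the only place in Sections 3–5 where a positive floor on $\sigma$ is needed.

## 5. Convergence of the Complementarity Gap.

At feasible iterates, $\sum_ig_i=U^TV=0$, and so

$$\mu^+=(1-\alpha(1-\sigma))\mu. \tag{15}$$

At infeasible iterates the corrector can increase the gap. We show that the increases are summable, even when the problem has no strictly feasible point.

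LEMMA 5.1. *If $\nu_\infty=0$, then $\mu_k$ converges. If its limit is positive, then $r^0=0$ and the conclusions of Lemma 3.2 hold.*

*Proof.* We first show that $\mu_k$ converges and that, for large $k$,

$$\sum_l\alpha_l(1-\sigma_l)\mu_l<\infty,\qquad\|\Delta^a\|_z^2\le C\mu,\qquad U^TV\ge-C(\alpha^2+h). \tag{16}$$

For $r^0=0$ this follows from (7) and (15).

Let $r^0\ne0$, and take $d=d^k$ from Lemma 2.3. Then $\nu|d|\le z$, and (7) gives the second claim in (16). Also $z-\nu d\in\mathcal F(0)$, so this set is nonempty.

Let $Z\subset\{1,\dots,2n\}$ be the set of coordinates that vanish throughout $\mathcal F(0)$, and let $Z'=\{j':j\in Z\}$. The Goldman–Tucker theorem gives $Z\cap Z'=\emptyset$. Let $I\subset\{1,\dots,n\}$ index the pairs that meet $Z$. On $Z$ we have $z_j=\nu d_j$. Applying (4) with $\hat z$ positive outside $Z$, we get

$$z_j\le C\nu\quad(j\in Z),\qquad z_j\le C(1+\mu)\quad(j\notin Z'). \tag{17}$$

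Write $z|_Z$ for $z$ with its coordinates outside $Z$ set to zero. We claim that

$$\nu d=z|_Z+f,\qquad z|_{Z'}=a+\hat f,$$

where

- $f$ vanishes on $Z$, $\ |f|\le z$, and $\|f\|\le C\nu$;
- $a\in\mathcal L$, and both $a$ and $\hat f$ vanish outside $Z'$;
- $0\le\hat f\le z$ and $\|\hat f\|\le C(1+\mu)$.

The statements about $f$ follow from (8). For the others, express the recession direction in Lemma 2.3 in a fixed finite set of generators of $\mathcal L\cap\mathbb R^{2n}_+$. Let $a$ collect the terms whose generators are supported in $Z'$. By (17), the remaining coefficients are $O(1+\mu)$. This proves the claim.

Put $\varphi=|f|+\hat f\le2z$ and $\Theta=1+\mu+\mu^+$. From (17) at iterations $k$ and $k+1$,

$$\|\varphi\|_z^2\le2[\varphi,z]\le C\nu(1+\mu),\qquad[\varphi,z^+]\le C\nu\Theta. \tag{18}$$

Consider any $\xi$, $\beta\in[0,1]$, and $\omega$ with $\xi+\beta\nu d\in\mathcal L$ and $Y\xi^x+X\xi^y=\beta(\omega-w)$. Then

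$$[\xi,z|_Z]+[\xi,z|_{Z'}]=\beta\sum_I(\omega_i-w_i),$$

$$[\xi,a]=-\beta[\nu d,a]=-\beta\sum_Iw_i+\beta[z|_Z,\hat f],$$

$$\tfrac12[\xi,\xi]=-\beta[\xi,\nu d]-\tfrac12\beta^2[\nu d,\nu d].$$

Put $E=[\varphi,|\xi|+z]$. Since $[z|_Z,z|_Z]=0$, these identities give

$$[\xi,z|_Z]=\beta\sum_I\omega_i+O(E),\qquad\tfrac12[\xi,\xi]=-\beta^2\sum_I\omega_i+O(\beta E). \tag{19}$$

Apply (19) first with $\xi=\Delta^a$, $\beta=1$, and $\omega=0$. By (18) and the Cauchy–Schwarz inequality, $E\le C\sqrt\nu(1+\mu)$. If $j\in Z$ belongs to pair $i$ and $s=\Delta^a_{j'}/z_{j'}$, then $g_i=w_i(-1-s)s\le-z_j\Delta^a_{j'}$. Therefore

$$\Big|\sum_{i=1}^ng_i\Big|\le C\sqrt\nu(1+\mu),\qquad\sum_Ig_i\le-[\Delta^a,z|_Z]\le C\sqrt\nu(1+\mu).$$

Next take $\xi=(U,V)$, $\beta=\alpha$, and $\omega=\pi$. Since $|\xi|\le z+z^+$, we have $E\le C\nu\Theta$, and

$$U^TV=-\alpha^2\sum_I\pi_i+O(h\Theta). \tag{20}$$

Because $-\sum_I\pi_i\le\sum_Ig_i$, summing (5) now gives

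$$\mu^+\le\mu-\alpha(1-\sigma)\mu+C\alpha\sqrt\nu\,(1+\mu+\mu^+).$$

The numbers $\alpha\sqrt\nu\le2(\sqrt\nu-\sqrt{\nu^+})$ are summable. Hence $\mu_k$ is bounded and convergent, and the series in (16) converges. The last claim in (16) follows from (20) and $|\pi_i|\le C\mu$.

Now suppose that $\lim\mu_k>0$, with $r^0$ arbitrary. Then $\sum\alpha_k(1-\sigma_k)<\infty$. By Lemmas 2.1 and 2.4, $\alpha(1-\sigma)$ is eventually bounded away from zero on any subsequence on which $\min_iw_i/\mu$ is. So $\min_iw_i^k/\mu_k\to0$.

By (6), it follows that $\alpha_k\sigma_k\to0$, and hence that $\alpha_k\to0$. All hypotheses of Lemma 3.2 hold, so $\sum\alpha_k<\infty$. If $r^0\neq0$, this contradicts $\prod(1-\alpha_k)=\nu_\infty=0$, since every $\alpha_k<1$. ∎

It remains to exclude a feasible run in which $\sigma$ becomes too small for the centering term in (9) to prevail. In such a run the predictor points almost at a solution. We show that the corrector is then too small to sustain the stall.

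THEOREM 5.2. *If $r^0=0$, then $\mu_k\to0$.*

*Proof.* Suppose not. By Lemma 5.1, $\sum\alpha_k<\infty$ and $S_k\to0$, with $J,K$ as in (10). The iterates are bounded, because $[z^k,z^0]=n(\mu_k+\mu_0)$. Hence $c\le x_i,y_i\le C$ for $i\in K$, and the local and Euclidean norms on $K$ are uniformly equivalent. The numbers $g_i$ are bounded by (16).

Put $\eta=1-\alpha^a$, so that $\sigma=\eta^3$. Call the predictor *long* if $\eta\le1/2$, and *short* otherwise.

*Step 1: two estimates.* Let $G=\|(g_i)_{i\in K}\|$ if the predictor is long, and $G=0$ if it is short. Write $w_K=(w_i)_{i\in K}$. We claim that for large $k$ there is $D_k\ge c\alpha_k\sigma_k$ with

$$S^+-S\ge cD-C(\alpha S+\alpha^2G^2), \tag{21}$$

$$\|w_K^+-(1-\alpha)w_K\|\le C\big(D+\alpha G+\alpha\sqrt D\big). \tag{22}$$

For a short predictor, (9) gives $S^+-S\ge c\alpha$, and we take $D=S^+-S$. Each product in $K$ increases by at most $C\alpha$. By (15), their sum decreases by at most $D+C\alpha$. This proves (22).

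For a long predictor, the relations $z+\alpha^a\Delta^a\ge0$ and $u_i^a/x_i+v_i^a/y_i=-1$ imply

$$-2\eta z\le z+\Delta^a\le(1+2\eta)z. \tag{23}$$

Put $\xi=\alpha\Delta^c\in\mathcal L$. Then

$$U_iV_i=\xi_i^x\xi_i^y+\alpha(u_i^a\xi_i^y+v_i^a\xi_i^x)+\alpha^2g_i. \tag{24}$$

From (23) and $z^+>0$ we have $|\Delta^a|\le2z$ and $\xi\ge-2z$. Consequently $|g_i|\le4w_i$ and $y_i|\xi_i^x|+x_i|\xi_i^y|\le\alpha\pi_i+8w_i$. Summing (5) over $J$ gives

$$S^+-S=|J|\alpha\sigma\mu+\sum_J\xi_i^x\xi_i^y+O(\alpha S+\alpha^2\sigma).$$

By (3),

$$\sum_J\xi_i^x\xi_i^y=-\sum_K\xi_i^x\xi_i^y\ge\tfrac12\|\xi_K\|_z^2-C\alpha^2(\sigma^2+G^2).$$

So (21) holds with $D=\alpha\sigma+\|\xi_K\|^2$. The bound (22) follows from (5) and (24).

*Step 2: a limiting ray.* If $\liminf\eta_k>0$, then (21) makes $S_k$ eventually increasing, which is impossible. So there is a subsequence along which

$$\eta_k\to0,\qquad z^k\to\bar z,\qquad z^k+\Delta^a\to z^*.$$

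By (23), $0\le z^*\le\bar z$. The products at $z+\Delta^a$ are the $g_i$, whose sum is zero, so $z^*$ solves (1). For $i\in J$ we have $\bar x_i\bar y_i=0$. For $i\in K$ we have $x_i^*/\bar x_i+y_i^*/\bar y_i=1$, so $(x_i^*,y_i^*)$ is either $(\bar x_i,0)$ or $(0,\bar y_i)$.

By (21), $\sum D_k<\infty$. By (22), $w_K^k$ then converges, necessarily to the vector $\bar w_K$ of products at $\bar z$. For large $k$ define

$$\kappa_k=\prod_{l\ge k}(1-\alpha_l)^{-1},\qquad e_k=\|w_K^k-\kappa_k\bar w_K\|.$$

Telescoping the sequence $w_K^k/\kappa_k$ gives

$$e_k\le C\sum_{l\ge k}\big(D_l+\alpha_lG_l+\alpha_l\sqrt{D_l}\big). \tag{25}$$

*Step 3: a bound on the corrector terms.* We claim that

$$G\le C\chi,\qquad\text{where }\chi^2=S+e^2. \tag{26}$$

We may assume that the predictor is long. The point $\ell=z^*+\kappa(\bar z-z^*)$ is feasible and satisfies $\bar z\le\ell\le\kappa\bar z$. Its products are zero on $J$ and $\kappa\bar w_i$ on $K$. The equation $[z-\ell,z-\ell]=0$ can be written as

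$$\sum_J(x_i\ell_i^y+y_i\ell_i^x)+\sum_K\Big(\sqrt{x_i\ell_i^y}-\sqrt{y_i\ell_i^x}\Big)^2=S+\sum_K\big(\sqrt{w_i}-\sqrt{\kappa\bar w_i}\big)^2\le C\chi^2. \tag{27}$$

For $i\in K$, both $x_iy_i$ and $x_i/y_i$ are thus within $C\chi$ of their values at $\ell$. Hence $\|(z-\ell)_K\|\le C\chi$. In each such pair, one coordinate of $\ell$ equals that of $z^*$, and so

$$(x_i-x_i^*)(y_i-y_i^*)=O(\chi)\qquad(i\in K).$$

Let $\psi=z+\Delta^a-z^*\in\mathcal L$. It satisfies

$$y_i\psi_i^x+x_i\psi_i^y=(x_i-x_i^*)(y_i-y_i^*).$$

Summing (3) over $K$ therefore gives

$$\|\psi_K\|_z^2\le C\chi^2+2\sum_J\psi_i^x\psi_i^y.$$

Since $z+\Delta^a\ge-z$ and $0\le z^*\le\ell$,

$$\psi_i^x\psi_i^y=g_i-(x_i+u_i^a)y_i^*-(y_i+v_i^a)x_i^*\le w_i/4+x_i\ell_i^y+y_i\ell_i^x.$$

By (27), $\|\psi_K\|\le C\chi$. Now (26) follows from $g_i=(x_i^*+\psi_i^x)(y_i^*+\psi_i^y)$ and $x_i^*y_i^*=0$.

*Step 4: the contradiction.* Let $A_k=\sum_{l\ge k}\alpha_l$ and $Q_k=\sup_{l\ge k}(S_l+G_l^2)$, so that $0<Q_k\le C$. Summing (21) from any $l\ge k$ onward, and using $S_j\to0$, gives

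$$S_l+c\sum_{j\ge l}D_j\le CA_kQ_k.$$

Then (25) gives $e_l\le CA_k\sqrt{Q_k}$, and (26) gives $G_l^2\le CA_kQ_k$. Taking the supremum over $l\ge k$, we find that $Q_k\le CA_kQ_k$. This is impossible because $A_k\to0$. ∎

The results of Sections 4 and 5 combine to give the main theorem.

THEOREM 5.3. *Let $M$ be skew-symmetric. Apply Algorithm MPC in exact arithmetic from any $z^0>0$, with any $0<\tau_{\min}\le\tau_{\max}<1$ and any $\bar\sigma\in(0,1]$.*

*(i) If (1) has a solution, then $r^k\to0$, $\mu_k\to0$, and the distance from $z^k$ to the solution set tends to zero. When $r^0=0$, the parameter used at every iteration is Mehrotra's $\sigma_k=(\mu^a/\mu_k)^3$.*

*(ii) If (1) has no solution, then there is a subsequence along which $\|x^k\|\to\infty$ and $x^k/\|x^k\|\to\hat x$, where*

$$\hat x\ge0,\qquad M\hat x\ge0,\qquad q^T\hat x<0.$$

*Proof.* (i) Apply (4) with $\hat z$ a solution. Then $[\tilde z,\tilde z]=O(\nu)$ and $\tilde z\ge\nu z^0$, so

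$$\nu\|z\|\le C(\mu+\nu).$$

Theorem 4.1 therefore forces $\nu_\infty=0$. Lemma 5.1 and Theorem 5.2 give $\mu_k\to0$.

The solution set is the polyhedron $\{z\in\mathcal F(0):q^Tx=0\}$. At the iterates, $q^Tx=n\mu-\nu(r^0)^Tx=O(\mu+\nu)$. By Hoffman's bound, the distance to this set is $O(\mu+\nu)$.

(ii) Here $\mathcal F(0)$ is empty, so $r^0\ne0$, and Lemma 2.3 shows that $0<\nu_\infty<1$. Since $y=Mx+O(1)$, Theorem 4.1 supplies a subsequence with $(1+\mu)/\|x\|\to0$ and $x/\|x\|\to\hat x$. Then $\hat x\ge0$ and $M\hat x\ge0$.

From $n\mu=x^T(q+\nu r^0)$ we obtain $\hat x^T(q+\nu_\infty r^0)=0$. On the other hand,

$$\hat x^T(q+r^0)=\hat x^Ty^0+(M\hat x)^Tx^0>0.$$

Hence $q^T\hat x<0$. ∎

The vector in (ii) certifies infeasibility, since $\hat x^T(Mx+q)<0$ for every $x\ge0$.

## 6. A Uniform Rate for Feasible Starts.

Theorem 5.3 gives no rate. With a feasible start and a fixed floor on $\sigma$, inequality (9) gives a rate that is independent of $M$ and $q$.

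THEOREM 6.1. *Suppose that $r^0=0$ and $\min_iw_i^0\ge\gamma_0\mu_0$ with $\gamma_0>0$. Let Algorithm MPC use $\sigma_k=\max\{(\mu^a/\mu_k)^3,\sigma_*\}$ for a fixed $\sigma_*\in(0,1)$. Then, for all $k$,*

$$\min_iw_i^k\ge\gamma\mu_k,\qquad\text{where }\gamma=\min\{\gamma_0,\sigma_*/2\}\Big(\frac{\delta\sigma_*^2}{10n^3}\Big)^{n-1}.$$

*Moreover, $\mu_{k+1}\le(1-\beta)\mu_k$, where $\beta>0$ depends only on $n,\gamma_0,\sigma_*,\tau_{\min}$, and $\tau_{\max}$.*

*Proof.* Put $s_n=\min\{\gamma_0,\sigma_*/2\}$ and $s_m=s_{m+1}\delta\sigma_*^2/(10n^3)$. We show by induction on $k$ that any $m$ products have sum at least $s_m\mu$. This is clear for $k=0$ and for $m=n$.

Scale so that $\mu=1$, and let $|J|=m<n$. Since $\mu^+\le1$, it suffices to show that $S^+\ge s_m$. This follows from (6) if $S\ge s_{m+1}/2$ or if $\alpha\ge\sigma_*s_{m+1}/(10n^3)$.

Otherwise, the induction hypothesis for $J\cup\{i\}$ gives $w_i\ge s_{m+1}/2$ for each $i\notin J$. By (7), $|g_i|\le n/2$, so $|\pi_i-w_i|\le3n$. Then (9) yields

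$$S^+-S\ge\alpha\Big(\sigma_*-\frac58s_{m+1}-\frac{5n^3\alpha}{s_{m+1}}\Big)\ge0.$$

This completes the induction. The rate follows from (15) and Lemmas 2.1 and 2.4. ∎

In this setting the iterates stay in a neighborhood of the kind assumed in [14], although the algorithm never tests for it. Their limit points are strictly complementary: the identity $[z,z^*]=n\mu$ gives $z\ge\gamma z^*/n$ for every solution $z^*$. Theorem 6.1 therefore provides what is needed to solve an arbitrary linear program through its self-dual embedding [9, 15].

The constant $\gamma$ is at least exponentially small in $n$, so the theorem gives no polynomial bound. We have not treated separate primal and dual step lengths, rounding errors, or the general monotone problems of [10, 14]. We also do not know whether the floor $\bar\sigma\nu_k$ can be removed for infeasible starts.
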